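# WORST-CASE BOUNDS FOR TWO-SOLVE PRIMAL-DUAL ACTIVE-SET METHODS UNDER EVERY CHOICE OF SHIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forsgren, Gill and Wong solve a convex quadratic program (QP) from a given basis by shifting the primal and dual bounds and then removing the shifts in one primal and one dual solve. They prove finite termination for nondegenerate problems, and leave the shifts and the order of the solves to the user. This paper determines how much these choices can achieve for strictly convex problems with $n$ nonnegative variables. For every large $n$, a problem is constructed, with an initial basis two exchanges from the optimal one, on which the most-negative selection rule needs at least $2^{n-7\sqrt n}$ iterations for *every* admissible choice of shifts and *both* orders. No run has more than $2^{n+2}$ iterations, so the exponent is asymptotically exact. If the selection rule may also be chosen with knowledge of the solution, then $n$ iterations always suffice, and for even $n\ge6$ as many as $n-1$ may be needed from a basis two exchanges away. Both lower bounds depend on the restriction to two solves. When suitable shifts, chosen using the optimal basis, are removed in more steps, two exchanges cost at most six iterations under any rule.

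## 1. Introduction

This paper concerns the number of iterations required by shifted active-set methods on the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\tfrac12x^THx+c^Tx\qquad\text{subject to}\quad x\ge0, \tag{1.1}
$$

where $H$ is symmetric positive definite. This is the simplest case of the convex QP treated by Forsgren, Gill and Wong [7], so lower bounds for (1.1) apply to their general problem.

The combined method of [7] makes a given basis optimal by shifting the bounds on the primal and dual variables. One shift vector is then removed by a primal active-set method and the other by a dual method, in either order. Any sufficiently large shifts are allowed, and the shifts also move the starting point. It is natural to ask whether some choice, perhaps a random one, would turn finite termination into a useful bound, at least for a good warm start.

Section 2 describes the method and extracts the bound $2^{n+2}$ from its termination proof. In Section 3 it is shown that two additional variables can force a given order of solves to discard its initial basis and solve a prescribed problem from scratch, whatever the shifts and the selection rule. Section 4 gives a Hessian that admits nearly $2^n$ iterations for both the primal and the dual method. These ideas are combined in Section 5 to prove the main result, Theorem 5.1: with the most-negative rule, a basis that is two exchanges from optimal can cost $2^{n-O(\sqrt n)}$ iterations for all shifts and both orders. Section 6 shows that the theorem extends neither to all selection rules nor to the variant with more than two solves that is mentioned in [7, Section 5.3].

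Earlier lower bounds fall into three groups.

(i) For feasible descent methods, the example of Klee and Minty [14] was followed by an exponential example for Wolfe's method due to De Loera, Haddock and Rademacher [4]. The closest result is that of Disser and Mosis [5], who simulate the simplex method and obtain $2^k+k+1$ iterations with $2k+2$ variables for the method of Lawson and Hanson [15]. That method is essentially the primal method considered here, started at the origin without shifts. Simulating simplex paths with one variable per facet cannot give a base above the golden ratio (see Section 5.3).

(ii) Exponential examples are known for complementary pivoting with a positive-definite matrix (Fathi [6]) and for parametric QP (Gärtner, Jaggi and Maria [10]). These concern different algorithms and one prescribed path.

(iii) Some bounds cover all choices of an ingredient of the method. Black [3] treats all shadow rules for the simplex method. Bach, Disser, Huiberts and Mosis [1] treat all pivot rules for an active-set method that *maximizes* a convex function.

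None of these results addresses the shifts of [7].

**Notation and terminology.** The vector of ones is $e$, and vector inequalities hold componentwise. A basis is described either by its indices or by its variables. An *exchange* replaces one basic index by a nonbasic one. Arithmetic is exact, and ties may be broken arbitrarily.

## 2. Background

### 2.1. The primal and dual methods

The dual variables of (1.1) are $z=Hx+c$. Every set $\mathcal B\subseteq\{1,\dots,n\}$ is a second-order consistent basis in the sense of [7], and its complement is denoted by $\mathcal N$. The *basic solution* $x(\mathcal B)$, $z(\mathcal B)$ is defined by $x_{\mathcal N}=0$ and $z_{\mathcal B}=0$. The basis is *optimal* if both vectors are nonnegative. For shifts $q,r\ge0$, the shifted problem is to minimize $f(x)+r^Tx$ subject to $x\ge-q$. Its unique solution is characterized by

$$
x+q\ge0,\qquad z+r\ge0,\qquad (x+q)^T(z+r)=0. \tag{2.1}
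$$

The iterates of the *primal method* [7, Algorithm 3] satisfy

$$
x_{\mathcal N}+q_{\mathcal N}=0,\qquad x_{\mathcal B}+q_{\mathcal B}\ge0,\qquad z_{\mathcal B}+r_{\mathcal B}\le0.
$$

An index $l$ is *eligible* if $z_l+r_l<0$. An iteration removes an eligible $l$ from its set and increases $x_l$ and $z_l$ while holding $x_{\mathcal N}$ and $z_{\mathcal B}$ fixed. If a basic variable blocks the step by reaching its bound, its index moves to $\mathcal N$ and the direction is recomputed. The iteration ends when $z_l+r_l=0$, and $l$ is then placed in $\mathcal B$. The method stops when no index is eligible. A *cold start* has $q=r=0$, $x=0$ and $\mathcal B=\emptyset$.

Two properties will be used. First, the new basis $\mathcal B'$ satisfies $l\in\mathcal B'\subseteq\mathcal B\cup\{l\}$. Second, let $\tilde r_j=-z_j$ for the indices $j\ne l$ that are basic at the start of the iteration, and let $\tilde r_j=r_j$ otherwise. The derivative of $f+\tilde r^Tx$ along each search direction is $\Delta x_l(z_l+r_l)<0$, so

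$$
f(x)+\tilde r^Tx\ \text{ decreases strictly over the iteration.} \tag{2.2}
$$

The *mirror* of (1.1) is the problem with data $(H^{-1},-H^{-1}c)$. Passing to the mirror interchanges $x$ with $z$, $q$ with $r$, and $\mathcal B$ with $\mathcal N$. The *dual method* [7, Algorithm 4] is the primal method applied to the mirror. (This relation is familiar for the method of Goldfarb and Idnani [11].) In particular, a dual iteration removes at most one index from the basis.

The *most-negative rule* selects an eligible index that minimizes $z_l+r_l$ in the primal method and $x_l+q_l$ in the dual method. The *least-index rule* selects the first eligible index.

### 2.2. The two strategies

Given an initial basis, choose any $q_{\mathcal N}\ge0$ and $r_{\mathcal B}\ge0$, and define the initial point by $x_{\mathcal N}=-q_{\mathcal N}$ and $z_{\mathcal B}=-r_{\mathcal B}$. Then choose any

$$
q_{\mathcal B}\ge\max(-x_{\mathcal B},0),\qquad r_{\mathcal N}\ge\max(-z_{\mathcal N},0). \tag{2.3}
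$$

These are exactly the shifts allowed in [7, Section 5.2], and they will be called *admissible*.

The *dual-first strategy* runs the dual method with shifts $(0,r)$ and then continues with the primal method and shifts $(0,0)$. The *primal-first strategy* is its mirror image. If a problem is a direct sum, an iteration affects only the summand containing $l$. A run of either strategy therefore restricts to a run on each summand.

### 2.3. An upper bound

The following count is implicit in the termination proof of [7, Section 5.4].

**Proposition 2.1.** *On problem (1.1), every run of either strategy has fewer than $2^{n+2}$ iterations.*

*Proof.* Consider a primal solve, and let $S=\{j\in\mathcal B: z_j+r_j<0\}$. The set $S$ never gains an element, and $z_j$ is constant while $j\in S$. While $S$ is unchanged, the iterate is determined by its basis, and (2.2) prevents a basis from repeating. Hence at most $2^{n-|S|}$ iterations start with a given $S$. Summing over a decreasing chain of sets gives fewer than $2^{n+1}$ iterations. The same bound holds for the dual solve. ∎

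## 3. Erasing a Warm Start

Condition (2.3) bounds some shifts from below. The next result arranges for one of these lower bounds to be large regardless of $q_{\mathcal N}$ and $r_{\mathcal B}$.

**Theorem 3.1.** *Let $E(u)=\frac12u^TGu+p^Tu$ with $G$ positive definite. There is a strictly convex quadratic $f(u,\xi_1,\xi_2)$, with two additional variables, for which (1.1) has the following properties.*

1. *If $S$ is an optimal basis for $E$, then $S\cup\{\xi_1\}$ is an optimal basis for $f$.*
2. *Let the dual-first strategy start from any basis that contains $\xi_2$ but not $\xi_1$, with any admissible shifts and any selection rule. Then the first solve ends with the empty basis. The second solve first makes $\xi_1$ basic. Its remaining iterations form a cold-start run on $E$, with the same eligible indices, values of $u$, and multipliers.*

*Proof.* Choose a vector $h>0$ so small that $G-\frac12hh^T$ is positive definite. Choose $\gamma>1$ so large that $p+\frac12(\gamma-1)h>0$, and that $h^Tu<\gamma+1$ whenever $E(u)\le0$. Define

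$$
f=E(u)+\tfrac12(\xi_1-\gamma)^2+\tfrac12(\xi_1+\xi_2+1-h^Tu)^2-\tfrac14(\gamma+1-h^Tu)^2 .
$$

The choice of $h$ makes $f$ strictly convex. The multipliers of $\xi_2$, $\xi_1$ and $u$ are

$$
\zeta_2=\xi_1+\xi_2+1-h^Tu,\qquad \zeta_1=\zeta_2+\xi_1-\gamma,\qquad
z_u=\nabla E(u)+\bigl(\tfrac12(\gamma+1-h^Tu)-\zeta_2\bigr)h .
$$

On the affine set where $\xi_2=0$ and $\zeta_1=0$, it follows that

$$
\xi_1=\tfrac12(\gamma-1+h^Tu),\qquad \zeta_2=\tfrac12(\gamma+1-h^Tu),\qquad z_u=\nabla E(u),\qquad f=E(u). \tag{3.1}
$$

On this set, $\xi_1$ and $\zeta_2$ are positive whenever $u\ge0$ and $E(u)\le0$. This proves part 1.

At the initial point of part 2, $\xi_1\le0$ because $\xi_1$ is nonbasic, and $\zeta_2\le0$ because $\xi_2$ is basic. Hence $\zeta_1\le-\gamma$, and (2.3) forces the shift of $\zeta_1$ to be at least $\gamma$. At the origin,

$$
z_u=p+\tfrac12(\gamma-1)h>0,\qquad \zeta_1=1-\gamma,\qquad \zeta_2=1,
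$$

so $z+r>0$ there. By (2.1), the first solve ends at the origin. Its final basis is empty because $z_{\mathcal B}+r_{\mathcal B}=0$.

When $r$ is set to zero, only $\xi_1$ is eligible, and its iteration leads to the point of (3.1) with $u=0$. From then on (3.1) holds with $u\ge0$ and $E(u)\le0$. Thus $\xi_1$ never blocks, $\xi_2$ is never eligible, and the iterations are those of the primal method on $E$. ∎

The basis $S\cup\{\xi_2\}$ is one exchange from optimal, but the strategy gains nothing from it. The mirror of $f$ has the same effect on the primal-first strategy.

**Corollary 3.2.** *For every even $n\ge6$ there is a problem (1.1), with an initial basis two exchanges from the unique optimal basis, on which both strategies need at least $n-1$ iterations for all admissible shifts and all selection rules.*

*Proof.* Apply Theorem 3.1 to $E(u)=\frac12u^Tu-e^Tu$ with $\nu=n/2-2$ variables, and use the initial basis consisting of $u$ and $\xi_2$. Take the direct sum with the mirror problem and the mirror basis. The solution is strictly complementary, so the optimal basis is unique.

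In the first summand, the dual-first strategy removes $\nu+1$ indices during its dual solve and adds $\nu+1$ during its primal solve. This takes at least $n-2$ iterations. The second summand needs at least one more. The primal-first case is symmetric. ∎

## 4. A Hessian That Is Slow for Both Methods

A direct sum devotes only half of the variables to each strategy, which would halve the exponent of an exponential bound. In this section almost all variables are shared between a slow primal run and a slow dual run. The definition of slowness is chosen so that it survives small perturbations.

A *descent sequence* for a problem and a selection rule is a sequence of bases $\mathcal B_0=\emptyset,\mathcal B_1,\dots,\mathcal B_L$ such that $\mathcal B_L$ is optimal and, for $k<L$,

$$
x(\mathcal B_k)\ge0,\qquad f(x(\mathcal B_{k+1}))\le f(x(\mathcal B_k)),\qquad l_k\in\mathcal B_{k+1}\subseteq\mathcal B_k\cup\{l_k\}.
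$$

Here $l_k$ is an eligible index that the rule may select at $x(\mathcal B_k)$. The problem is *$T$-slow* for the rule if every descent sequence has $L\ge T$. Every cold-start run is a descent sequence.

The next result is proved in the Appendix.

**Proposition 4.1.** *For every $\nu\ge2$ there is a problem (1.1), with rational data of size polynomial in $\nu$, that is $2^\nu$-slow for both the least-index and the most-negative rule. Its indices split into sets $I$ and $C$ with $|I|=\nu$ and $|C|=3\sqrt\nu+O(\log\nu)$. The Schur complement of the $C$-block in its Hessian is $\operatorname{diag}(\kappa_1,\dots,\kappa_\nu)$, where $\kappa_h\kappa_{\nu+1-h}=1$.*

The form of the Schur complement allows two copies of this problem to be joined along $I$.

**Proposition 4.2.** *For every $\nu\ge2$ there are a positive-definite matrix $G$ of order $\nu+6\sqrt\nu+O(\log\nu)$ and vectors $p_1$, $p_2$, all rational and of polynomial size, such that the problems with data $(G,p_1)$ and $(G^{-1},p_2)$ are both $2^\nu$-slow for the most-negative rule.*

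*Proof.* Let

$$
G_1=\begin{pmatrix}X&Y\\Y^T&Z\end{pmatrix}
$$

be the Hessian of Proposition 4.1, indexed by $I\cup C_1$, and let $\Sigma=X-YZ^{-1}Y^T$. Let $G_2$ be a second copy, indexed by $I\cup C_2$, with the order of $I$ reversed. Its Schur complement is $\Sigma^{-1}$, so the $I$-block of $G_2^{-1}$ is $\Sigma$. Define a positive-definite $G$ on $I\cup C_1\cup C_2$ by

$$
u^TGu=\begin{pmatrix}u_I\\u_{C_2}\end{pmatrix}^{T}G_2^{-1}\begin{pmatrix}u_I\\u_{C_2}\end{pmatrix}+(u_{C_1}+Z^{-1}Y^Tu_I)^TZ\,(u_{C_1}+Z^{-1}Y^Tu_I).
$$

Setting $u_{C_2}=0$ shows that $G_1$ is a principal submatrix of $G$. Minimizing over $u_{C_1}$ leaves $G_2^{-1}$, so $G_2$ is a principal submatrix of $G^{-1}$.

On $I\cup C_1$, let $p_1$ be the linear term of the first copy. On $C_2$, make it so large that $z_{C_2}(\mathcal B)>0$ for every $\mathcal B\subseteq I\cup C_1$. A descent sequence for $(G,p_1)$ then never uses $C_2$, so it is a descent sequence for the first copy. The vector $p_2$ is defined in the same way from the second copy. Cramer's rule gives the bounds on size. ∎

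## 5. A Lower Bound for All Shifts and Both Strategies

### 5.1. Formulation of the problem

Six variables are added to those of Proposition 4.2. Their purpose is to present the linear term $p_1$ to the dual-first strategy and $p_2$ to the primal-first strategy. Let

$$
Q=\begin{pmatrix}2&1&-1\\1&1&-1\\-1&-1&2\end{pmatrix},\qquad d=\begin{pmatrix}-8\\1\\1\end{pmatrix},\qquad \xi^\circ=\begin{pmatrix}4\\0\\0\end{pmatrix},\qquad \xi^*=\begin{pmatrix}5\\0\\2\end{pmatrix}.
$$

The matrix $Q$ is positive definite, $Q\xi^\circ+d=(0,5,-3)$, and $Q\xi^*+d=(0,4,0)$. A cold start on $(Q,d)$ thus visits $0$, $\xi^\circ$ and the solution $\xi^*$.

For $\xi,\eta\in\mathbb R^3$, let $p(\xi,\eta)$ be the affine function of the four quantities $\xi_1+\xi_2$, $\xi_3$, $\eta_1+\eta_2$, $\eta_3$ such that

$$
p(\xi^*,\xi^*)=p(0,\xi^*)=e,\qquad p(\xi^\circ,\xi^*)=p_1,\qquad p(\xi^*,0)=-Ge,\qquad p(\xi^*,\xi^\circ)=-Gp_2. \tag{5.1}
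$$

This function exists because the five arguments give affinely independent points of $\mathbb R^4$. With $\eta=Q^{-1}(\xi'-d)$, define

$$
f(u,\xi,\xi')=\tfrac12u^TGu+u^Tp(\xi,\eta)+\Theta\bigl(\tfrac12\xi^TQ\xi+d^T\xi+\tfrac12\eta^TQ\eta\bigr),
$$

which is strictly convex for large $\Theta$. Put $z_u=\nabla_uf$, $\zeta=\Theta^{-1}\nabla_\xi f$ and $\zeta'=\Theta^{-1}\nabla_{\xi'}f$. The variables and multipliers of problem (1.1) are the rescaled vectors

$$
x=(u,\ \Theta^2\xi,\ \Theta^{-1}\xi'),\qquad z=(z_u,\ \Theta^{-1}\zeta,\ \Theta^2\zeta'). \tag{5.2}
$$

In the estimates involving $\Theta$ below, the constants in $O(\cdot)$ depend only on $G$, $p_1$ and $p_2$. They do not depend on $\Theta$, the shifts or the iteration. If $\beta=1+\|(u,z_u,\xi,\zeta,\xi',\zeta')\|$, then differentiation gives

$$
z_u=Gu+p(\xi,\zeta')+O(\beta/\Theta),\qquad \zeta=Q\xi+d+O(\beta/\Theta),\qquad \xi'=Q\zeta'+d+O(\beta/\Theta). \tag{5.3}
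$$

Two identities hold without error terms:

$$
\zeta_1=\zeta_2+\xi_1-9,\qquad \xi'_1=\xi'_2+\zeta'_1-9. \tag{5.4}
$$

The first holds because $p$ depends on $\xi_1$ and $\xi_2$ only through their sum. For the second, $\xi'=Q\eta+d$ gives $\xi_1'=\xi_2'+\eta_1-9$. The first column of $Q^{-1}$ is $(1,-1,0)$, so $p$ does not depend on $\xi_1'$, and therefore $\zeta_1'=\eta_1$.

The solution of the problem is $u=0$, $z_u=e$, $\xi=\zeta'=\xi^*$ and $\zeta=\xi'=(0,4,0)$. It is strictly complementary, and the unique optimal basis is $\{\xi_1,\xi_3,\xi'_2\}$. The initial basis is taken to be $\{\xi_2,\xi_3,\xi_1'\}$.

### 5.2. The main result

**Theorem 5.1.** *For every sufficiently large $n$ there are a problem (1.1), with rational data of size polynomial in $n$, and an initial basis two exchanges from its unique optimal basis, with the following property. For every admissible choice of shifts, both the primal-first and the dual-first strategy need at least $2^{n-7\sqrt n}$ iterations under the most-negative rule.*

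*Proof.* Let $\nu=\lceil n-7\sqrt n\rceil$. For large $n$, the problem of Section 5.1 has at most $n$ variables. Any remaining variables are added as separate summands $\frac12x_j^2+x_j$, are initially nonbasic, and may be ignored. It will be shown that the dual-first strategy needs at least $2^\nu$ iterations if $\Theta$ is large enough.

*Step 1: the second solve stays in a bounded set.* At every point of the second solve, including its starting point and the points within an iteration, $x\ge0$ and $x_jz_j\le0$ for all $j$. As $Q$ is positive definite, the inequalities $\xi^T\zeta\le0$ and $\xi'^T\zeta'\le0$ combine with (5.3) to show that $\xi$, $\zeta$, $\xi'$ and $\zeta'$ are $O(1+\beta/\Theta)$. The inequality $u^Tz_u\le0$ then gives the same bound for $u$ and $z_u$. Hence $\beta=O(1)$, and the errors in (5.3) are $O(1/\Theta)$ throughout the second solve.

*Step 2: the first solve leaves $\xi$ nonbasic.* At the initial point, $\xi_1\le0$ and $\zeta_2\le0$, so (5.4) gives $\zeta_1\le-9$. Let $\Theta^{-1}\bar r$ be the part of $r$ associated with $\xi$. Then $\bar r\ge0$, and (2.3) gives $\bar r_1\ge9$. It follows that $d+\bar r\ge e$. At the end of the first solve,

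$$
\zeta+\bar r=Q\xi+\bigl(d+\bar r+O(1/\Theta)\bigr),\qquad \xi\ge0,\qquad \xi^T(\zeta+\bar r)=0.
$$

The vector $d+\bar r+O(1/\Theta)$ is positive, so $\xi=0$ and $\zeta+\bar r>0$. All three components of $\xi$ are therefore nonbasic.

*Step 3: the second solve reaches a known basis.* While $\xi$ is nonbasic, $\zeta=d+O(1/\Theta)$. Thus $\xi_1$ is eligible, and $\xi_2$ and $\xi_3$ are not. The solve is finite, so $\xi_1$ is eventually selected. At that iterate, the selection rule and (5.2) imply that every component of $z$ is at least $-O(1/\Theta)$. In particular, $\zeta'\ge-O(\Theta^{-3})$.

The positive part of $\zeta'$ is complementary to $\xi'\ge0$. By (5.3), it solves a problem with data $(Q,d+O(1/\Theta))$. The solution of a strictly convex problem (1.1) is a Lipschitz function of its linear term, so

$$
\zeta'=\xi^*+O(1/\Theta),\qquad \xi'=(0,4,0)+O(1/\Theta). \tag{5.5}
$$

Hence $\xi_2'$ is basic, and $\xi_1'$ and $\xi_3'$ are nonbasic. Equations (5.1) and (5.3) now give $z_u=Gu+e+O(1/\Theta)$. Together with $u\ge0$ and $u^Tz_u\le0$, this forces $u=0$ and $z_u>0$. The basis is therefore $\{\xi_2'\}$, whatever the shifts were.

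*Step 4: the slow run.* Consider the iteration on $\xi_1$ and the subsequent iterations, for as long as these select components of $u$. During these iterations $\xi_1'=\xi_3'=0$, and $\zeta_2'=O(\Theta^{-3})$ is held fixed. Hence (5.5) persists and $\xi_2'$ never blocks. After the iteration on $\xi_1$, the equations $\xi_2=\xi_3=\zeta_1=0$ give $\xi=\xi^\circ+O(1/\Theta)$, so $\xi_1$ never blocks either. Consequently,

$$
z_u=Gu+p_1+O(1/\Theta),
$$

and the other six components of $z$ are at least $-O(1/\Theta)$.

At each of the resulting iterates, let $S$ be the set of basic components of $u$. Initially $S$ is empty, and each later member enters with a zero multiplier. Let $u(S)$, $z(S)$ and $E(S)$ be the basic solution and its objective value for the problem $(G,p_1)$. Then

$$
u=u(S)+O(1/\Theta),\qquad z_u=z(S)+O(1/\Theta).
$$

There are finitely many sets $S$, so the following statements hold when $\Theta$ is large.

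(a) As $u\ge0$, it holds that $u(S)\ge0$.

(b) If $S$ is not optimal for $(G,p_1)$, the rule selects a component $l$ of $u$ at which $z(S)$ is smallest. The next set $S^+$ satisfies $l\in S^+\subseteq S\cup\{l\}$.

(c) It holds that $E(S^+)\le E(S)$. To see this, recall that the change in a quadratic is the step times the average of its gradients at the two ends. In (2.2), each of the six additional variables either is fixed or has zero shifted multiplier. Hence

$$
0>\tfrac12(z_u+z_u^+)^T(u^+-u)=E(S^+)-E(S)+O(1/\Theta).
$$

By (b) and finite termination, these iterations continue until $S$ is optimal for $(G,p_1)$. By (a)–(c), the sets $S$ form a descent sequence, which has at least $2^\nu$ steps by Proposition 4.2.

*Step 5: the primal-first strategy.* Passing to the mirror interchanges $u$ with $z_u$, $\xi$ with $\zeta'$, and $\zeta$ with $\xi'$. Relations (5.2)–(5.4) retain their form, with $G$ replaced by $G^{-1}$ and $p$ replaced by $\hat p(\xi,\eta)=-G^{-1}p(\eta,\xi)$. By (5.1), $\hat p(0,\xi^*)=e$ and $\hat p(\xi^\circ,\xi^*)=p_2$. The mirror of the initial basis again contains $\xi_2$ but not $\xi_1$. Steps 1–4 use no other features of the construction, so they apply to the mirror.

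Finally, $\Theta$ need only dominate the constants in the estimates, divided by the smallest relevant nonzero gap. The gaps are the nonzero magnitudes of components of $u(S)$ and $z(S)$, and of differences between such components or between values $E(S)$. Cramer's rule and Hadamard's inequality bound the constants and the reciprocal gaps by $2^{\mathrm{poly}(n)}$. Hence $\Theta$ may be chosen as an integer of polynomial size. ∎

The same problem serves for all shifts. The theorem therefore covers random shifts, and even shifts computed from the solution.

### 5.3. Regularized linear programs

The formulation in [7] has constraints $Ax+My=b$ and an objective term $\frac12y^TMy$. Given (1.1) and $\mu>0$, choose a real square matrix $A$ with $A^TA=\mu H$, and set $b=-\mu A^{-T}c$ and $M=\mu I$. Take the Hessian and linear term in $x$ to be zero. Eliminating $y$ gives $z=-A^Ty=Hx+c$, so the iterates are those of (1.1). The iteration bound of Theorem 5.1 thus holds for regularized linear programs with real data, for every $\mu>0$.

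The situation is different for $\mu=0$. By McMullen's upper bound theorem [16], a $k$-dimensional polytope with $n$ facets has at most

$$
\binom{n-\lceil k/2\rceil}{\lfloor k/2\rfloor}+\binom{n-\lfloor k/2\rfloor-1}{\lceil k/2\rceil-1}=O(\varphi^n),\qquad \varphi=\tfrac12(1+\sqrt5),
$$

vertices. Adding one facet extends the estimate to pointed polyhedra. For a linear program, each solve moves among the vertices of one such polyhedron, and the objective in (2.2) changes at most $n$ times. If both shifted problems are nondegenerate, a run therefore has $O(n\varphi^n)$ iterations. An arbitrarily small regularization raises the worst-case base from at most $\varphi\approx1.618$ to $2$.

## 6. Limits of the Lower Bound

### 6.1. Choosing the selection rule

The first result selects the best facet of the feasible region, a device familiar from diameter bounds of the type given by Kalai and Kleitman [13]. For short pivot sequences in linear programming, see also Forsgren and Wang [8].

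**Proposition 6.1.** *If $x(S)$ is positive on $S$, then some sequence of $|S|$ primal iterations leads from a cold start to the basis $S$.*

*Proof.* The proof is by induction on $|S|$, and the empty case is trivial. Choose $j\in S$ to minimize $f(x(S\setminus\{j\}))$, and write $\bar x=x(S\setminus\{j\})$. In the coordinate subspace of $S$, consider the ellipsoid $\{x: f(x)\le f(\bar x)\}$. Its interior contains $x(S)$ and, by the choice of $j$, meets no hyperplane $x_k=0$ with $k\in S$. The ellipsoid therefore lies in the nonnegative orthant. It has only one supporting hyperplane at $\bar x$, so $\bar x$ is positive on $S\setminus\{j\}$.

By induction, $S\setminus\{j\}$ is reached in $|S|-1$ iterations. Convexity gives $\bar z_j\,x_j(S)\le f(x(S))-f(\bar x)<0$, so $j$ is eligible. Its iteration follows the segment from $\bar x$ to $x(S)$ without being blocked. ∎

**Theorem 6.2.** *For every problem (1.1) and every initial basis, there are admissible shifts and selections for which one of the two strategies needs at most $n$ iterations.*

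*Proof.* Let $\mathcal B$ be the initial basis and $\mathcal B^*$ an optimal basis. Take $q_{\mathcal N}=0$, and choose $r_{\mathcal B}\ge0$ with $c_{\mathcal B}+r_{\mathcal B}>0$. If no index of $\mathcal N$ blocks, the first solve of the dual-first strategy is the mirror of a cold start in the variables $x_{\mathcal B}$. By Proposition 6.1, it can be completed in at most $|\mathcal B|$ iterations. It ends at the origin with the empty basis. This run does not depend on $r_{\mathcal N}$, which may be taken large enough to be admissible and to prevent blocking.

The second solve is a cold start and can be completed in at most $|\mathcal B^*|$ iterations. The dual-first strategy thus has a run of length at most $|\mathcal B|+|\mathcal B^*|$. By symmetry, the primal-first strategy has a run of length at most $2n-|\mathcal B|-|\mathcal B^*|$. One of these numbers is at most $n$. ∎

For even $n\ge6$, Corollary 3.2 shows that this bound is sharp to within one iteration, even two exchanges from the solution.

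### 6.2. Removing the shifts in more steps

**Theorem 6.3.** *For a problem (1.1), let $\mathcal B$ be the initial basis and $\mathcal B^*$ an optimal basis, and put $U=\mathcal B^*\setminus\mathcal B$ and $V=\mathcal B\setminus\mathcal B^*$. There are admissible shifts with the following property. If $r_U$ is removed by a primal solve and $q_V$ is then removed by a dual solve, the solution is reached, and the remaining shifts can be removed without further iterations. The total number of iterations is at most $2^{|U|}+2^{|V|}-2$ for every selection rule, and at most $|U|+|V|$ for some selections.*

*Proof.* Let $J$ be the complement of $\mathcal B\cup\mathcal B^*$. Take $r_{\mathcal B}=0$ and $q_J=0$. Take $q_U$ so large that $x_U(S)+q_U>0$ whenever $\mathcal B^*\subseteq S\subseteq\mathcal B\cup\mathcal B^*$, and take any admissible $r_U$.

Suppose for the moment that $q_{\mathcal B}$ and $r_J$ are infinite. The primal solve is then a cold start in the variables $x_U+q_U$, with $x_{\mathcal B}$ eliminated. It ends with the basis $\mathcal B\cup\mathcal B^*$ after at most $2^{|U|}-1$ iterations. The iterates of the dual solve are points $x(S)$ as above, so only indices of $V$ are eligible. This solve is the mirror of a cold start on $V$, and it takes at most $2^{|V|}-1$ iterations. Proposition 6.1 gives the shorter runs. There are finitely many possible runs, so sufficiently large finite $q_{\mathcal B}$ and $r_J$ have the same effect.

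The final point minimizes $f$ subject to $x_J=0$ and $x_V\ge0$. The solution of (1.1) satisfies the optimality conditions of this problem, so the two points coincide. The remaining primal shifts belong to basic variables, and the remaining dual shifts to nonbasic variables. Setting them to zero makes no index eligible. ∎

For the problem of Theorem 5.1, $|U|=|V|=2$, so six iterations suffice under any rule. Theorems 6.2 and 6.3 use knowledge of the solution. They show where a lower bound for all shifts must fail, but they do not provide algorithms.

## 7. Summary and Conclusions

For strictly convex problems with $n$ nonnegative variables, the two-solve method of [7] with the most-negative rule has worst-case complexity $2^{n-O(\sqrt n)}$. This remains true if the shifts and the order of the solves are chosen optimally and the initial basis is two exchanges from optimal. If the selections are also chosen optimally, the worst case for even $n\ge6$ is $n-1$ or $n$.

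Both lower bounds rest on one mechanism. The initial basis forces one shift to be large, and the first solve must remove the opposite shift vector completely while that shift is still present. Removing the shifts in more steps avoids the obstruction.

The exponential examples are very badly scaled and say nothing about typical performance. It is not determined here whether the term $\sqrt n$ can be reduced, or whether Theorem 5.1 holds for scale-invariant rules such as steepest edge.

## A. Appendix

This appendix proves Proposition 4.1. The problem simulates a binary counter, as do many lower-bound constructions (see, e.g., [9]). Carries are enforced by repeatedly folding a line, an idea taken from the extended formulations of Ben-Tal and Nemirovski [2] and Kaibel and Pashkovich [12].

Let $g=1+\lceil\sqrt\nu\rceil$, $a=\lceil\nu/(g-1)\rceil$ and $N=\nu+a$. The *bits* are the variables $u_1,\dots,u_N$. Bit $j$ is a *gate* if $j\equiv1\pmod g$, and is *ordinary* otherwise. There are $a$ gates and $\nu$ ordinary bits. Define

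$$
\omega_j=2^{2+((j-1)\bmod g)},\quad s=g+4+\lceil\log_2a\rceil,\quad R=2^s,\quad K=R^6,\quad W_j=K^j,\quad \Lambda=64s^2W_N,\quad \delta=R^{-3}.
$$

Then $4N\le\sum_j\omega_j\le R/4$. The *controls* are $2s$ further variables $v_k^+,v_k^-$ ($1\le k\le s$), which precede the bits in the index order. Put

$$
\tau_0=\sigma=\sum_j\omega_ju_j,\qquad \tau_k=v_k^++v_k^-,\qquad \varepsilon_k=v_k^+-v_k^--\tau_{k-1}+2^{s-k}.
$$

Let $\hat u_j=u_j$ for an ordinary bit, and $\hat u_j=u_j+2\sum_{h<j}(W_h/W_j)u_h$ for a gate. The objective is $E=\phi+\psi$, where

$$
\phi=\sum_{j=1}^NW_j\bigl(\tfrac12\hat u_j^2-u_j\bigr),\qquad \psi=\tfrac12\sum_{k=1}^s\bigl(\Lambda\varepsilon_k^2+4^{-k}(\tau_k+R)^2\bigr).
$$

The quantities $\hat u_j$, $\tau_k$ and $\varepsilon_k$ ($k\ge1$) are affine coordinates for the variables, so $E$ is strictly convex. Let $I$ index the ordinary bits, and $C$ the gates and controls. Then $|C|=a+2s=3\sqrt\nu+O(\log\nu)$. For fixed $u_I$, the remaining coordinates can take any values, so the Schur complement of the $C$-block is $\operatorname{diag}(W_j: j\in I)$.

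With $\pi_k=\Lambda\varepsilon_k$ and $\pi_{s+1}=0$, the derivatives are

$$
\frac{\partial E}{\partial v_k^\pm}=\pm\pi_k-\pi_{k+1}+4^{-k}(\tau_k+R),\qquad z_j=\frac{\partial E}{\partial u_j}=W_j\rho_j-\omega_j\pi_1, \tag{A.1}
$$

where $\rho_j=\hat u_j-1+2\sum_{\text{gates }k>j}\hat u_k$. If $u\ge0$, then $\rho_j\ge u_j-1$ and $\phi\ge-W_N$. If also $u\le Re$, then $0\le\hat u_k-u_k\le4R/K$, so

$$
0\le\rho_j-\Bigl(u_j-1+2\sum_{\text{gates }k>j}u_k\Bigr)\le R^2/K. \tag{A.2}
$$

If $0\le\sigma\le R$, the controls may be chosen as the positive and negative parts of $\tau_{k-1}-2^{s-k}$. This *exact folding* has $\varepsilon=0$, $\tau_k\le2^{s-k}$ and $\psi<R^2$. Write $T(\sigma)$ for the resulting $\tau_s$. On $[0,R]$, the function $T$ equals $1$ at even integers and $0$ at odd integers.

Fix a descent sequence for the least-index rule. Call one of its bases *settled* if no control is eligible. If $F$ is the set of bits in a settled basis, then the basic solution minimizes $E$ over the nonnegative points whose bits vanish outside $F$. The first settled basis has $F=\emptyset$, and hence $E<R^2$. From that basis onward, $\psi\le2W_N$, which implies

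$$
\sum_k|\varepsilon_k|\le\tfrac14 . \tag{A.3}
$$

A bit $j$ is *open* for a set $F$ if no gate in $F$ is greater than $j$. The set $F$ is *valid* if all its members are open. The first result describes the settled bases.

**Proposition A.1.** *A settled basis of the sequence contains at most one control from each pair. Its set $F$ of bits is valid, $|u_j-1|\le\delta$ for $j\in F$, and $\sigma\le R/2$. The eligible bits are exactly the open bits outside $F$.*

*Proof.* The control derivatives in (A.1) are nonnegative, so $|\pi_j|\le|\pi_{j+1}|+4^{-j}(\tau_j+R)$. Let $k$ be the largest index for which both controls are basic, with $k=0$ if there is none. For $j>k$, it holds that $\tau_j=|\tau_{j-1}-2^{s-j}+\varepsilon_j|$, and (A.3) gives $\tau_j\le\tau_k+R$. Hence

$$
|\pi_{k+1}|\le\tfrac13\,4^{-k}(\tau_k+2R)<4^{-k}(\tau_k+R).
$$

If $k\ge1$, both derivatives of pair $k$ vanish, which gives the contradiction $\pi_{k+1}=4^{-k}(\tau_k+R)$. Therefore $k=0$ and $|\pi_1|<\sigma+R$.

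Let $\lambda=\max(1,\|u\|_\infty)$. Then $|\pi_1|\le2\lambda R$ and $\omega_j|\pi_1|/W_j\le\lambda R^2/(2K)$. For a basic bit, this gives $u_j-1\le\rho_j\le\lambda/2$. It follows that $\lambda\le2$ and $\sigma\le R/2$. By (A.1) and (A.2),

$$
\Bigl|\,z_j/W_j-\Bigl(u_j-1+2\sum_{\text{gates }k>j}u_k\Bigr)\Bigr|\le2R^2/K\le\delta\qquad\text{for all }j.
$$

An open bit therefore satisfies $|u_j-1|\le\delta$ if it is basic, and $z_j<0$ if it is not. If $j$ is not open, the largest gate of $F$ exceeds $j$, is open, and has value at least $1-\delta$. Then $z_j>0$, so $j$ is neither basic nor eligible. ∎

The next result shows that $\sigma$ cannot increase much unless a control enters the basis.

**Proposition A.2.** *Let $x$ be the basic solution of a settled basis, and let $\bar x$ be the next basic solution in the sequence. Then $\bar\sigma<\sigma+3$.*

*Proof.* The entering index is a bit. On the segment from $x$ to $\bar x$, one control of each pair is therefore zero, and (A.3) holds by convexity. Hence $\tau_k=|\tau_{k-1}-2^{s-k}+\varepsilon_k|$ on the segment, and $|\tau_s-T(\tau_0)|\le\frac14$ wherever $\tau_0\le R$.

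If $\bar\sigma\ge\sigma+3$, then $\tau_0$ passes through three consecutive integers in $[0,R]$. There $T$ takes the values $0,1,0$ or $1,0,1$. This is impossible, because $\tau_s$ is an affine function of $\tau_0$ on the segment. ∎

**Proposition A.3.** *Let $F$ and $F'$ be the sets of bits of two successive settled bases, and let $i$ be the smallest open bit outside $F$. Then $F'=F$ or $F'=\{i\}\cup F_+$, where $F_+=\{j\in F: j>i\}$.*

*Proof.* Let $x$ and $x'$ be the two basic solutions. The rule selects $i$ at $x$ and then selects only controls until $x'$, so $F'\subseteq F\cup\{i\}$. If $i\notin F'$, the minimizing property of $x$ and the inequality $E(x')\le E(x)$ give $x'=x$ and $F'=F$. Assume from now on that $i\in F'$. As $i$ is open for $F$, the set $F_+$ contains no gate.

Suppose that some $j\in F_+$ is not in $F'$. Obtain $u''$ from $u'$ by setting bit $j$ to one and all lower bits to zero. By (A.2), $\rho_j'\le-1+\delta$. For $h<j$, it holds that $\rho_h'\ge-1$ and $u_h'\le2$. The linear part of $\phi(u'')-\phi(u')$ is thus at most $(-1+\delta+4/K)W_j$.

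The change in $\hat u_h$ has magnitude $1$ for $h=j$, at most $3$ for $h<j$, and at most $3W_j/W_h$ for $h>j$. The quadratic part is thus at most $(\frac12+18/K)W_j$. It follows that $\phi(u'')<\phi(u')-R^2$. The vector $u''$ vanishes outside $F$, so exact folding gives

$$
E(x)\le\phi(u'')+R^2<\phi(u')\le E(x'),
$$

which is a contradiction. Hence $F_+\subseteq F'$.

It remains to show that $F'$ has no bit below $i$. If $i$ is a gate, this holds because $F'$ is valid. Otherwise, let $k$ be the largest gate below $i$. The bits $k,\dots,i-1$ are open for $F$, so they belong to $F$ by the choice of $i$. As $F$ is valid, it contains no bit below $k$.

Let $\bar x$ be the basic solution immediately after $x$. Its basis contains $F'$, and Proposition A.2 gives $\bar u\le Re$. Suppose that this basis contains a bit $h<i$. Then $\bar z_h=0$ and $\bar\rho_h\ge-1$ imply $\bar\pi_1\ge-W_h$. For $j\in\{i\}\cup F_+$, the equation $\bar z_j=0$ now gives $\bar\rho_j\ge-R/K$, and (A.2) gives $\bar u_j\ge1-\delta$. Therefore

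$$
\bar\sigma-\sigma\ \ge\ \omega_i-\sum_{j=k}^{i-1}\omega_j-2\delta\sum_j\omega_j\ \ge\ 4-\tfrac12\delta R\ >\ 3,
$$

contrary to Proposition A.2. ∎

*Proof of Proposition 4.1.* Order the valid sets by $\sum_{j\in F}2^j$. Let $\tilde F$ be a valid set later than $F$, and let $j$ be the largest bit at which the two sets differ. Then $j\in\tilde F\setminus F$. The bit $j$ is open for $\tilde F$, and hence for $F$. Thus $j\ge i$ in the notation of Proposition A.3, and $\tilde F$ is not earlier than $\{i\}\cup F_+$.

It follows that successive settled bases never skip a valid set, and that a settled basis is optimal only if its valid set is the last. All valid sets therefore occur. They include $\{1\}$ and the $2^\nu$ sets of ordinary bits, so the sequence has at least $2^\nu$ steps.

It remains to scale the variables. Give the $h$th ordinary bit the exponent $\nu+1-2h$. Successive ordinary bits are separated by at most one gate. These exponents therefore extend to a strictly decreasing sequence of integers $\theta_j=O(N+s)$ over all variables. Substitute $x_j=D_j\tilde x_j$, where $D_j=\Gamma^{\theta_j}/\sqrt{W_j}$ and $W_j$ is read as $1$ for a control. This multiplies the $j$th multiplier by $D_j$, and each factor is at least $\Gamma$ times the next.

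Choose an integer $\Gamma$ greater than the ratio of the largest to the smallest nonzero magnitude of a multiplier, over all basic solutions. After scaling, the first eligible index is always the unique most negative one, so the two rules coincide. By Cramer's rule, $\Gamma$ can be taken of polynomial size. The scaled Schur complement has diagonal entries $\kappa_h=\Gamma^{2(\nu+1-2h)}$, which satisfy $\kappa_h\kappa_{\nu+1-h}=1$. ∎
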